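# Nonlinear Detectability and Stabilization by Output Injection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear system is detectable exactly when some output injection makes it stable. This paper examines that equivalence for nonlinear systems. Injections may depend on the state; they are continuous, and locally Lipschitz away from the origin.

A forward complete, locally Lipschitz system is integral-input-output to state stable (iIOSS) if and only if an injection with one auxiliary state makes it integral-input to state stable with respect to the input and the measurement noise. The same holds for the supremum-norm notions IOSS and ISS. Without noise, the auxiliary state is unnecessary when two state coordinates are measured: zero-detectability is then equivalent to global stabilizability by static injection.

Both statements are sharp, for topological reasons. There is a planar polynomial IOSS system with one measured coordinate that no static injection stabilizes, even a time-varying one. With noise, static injection can fail even when all coordinates but one are measured.

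## 1 Introduction

The subject of this paper is detectability of the system

$$\dot x=f(x,u),\qquad y=h(x), \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The maps $f$ and $h$ are locally Lipschitz, $f(0,0)=0$ and $h(0)=0$.

Detectability of a linear system can be described by an estimate of the state in terms of input and output, by a Lyapunov inequality, or by the existence of a matrix $L$ for which $A+LC$ is Hurwitz. The first two descriptions have well-established nonlinear versions. Input-output to state stability (IOSS) was introduced by Sontag and Wang [24] and characterized by Lyapunov functions in [14]. Ingalls [13] gave the corresponding characterization of the integral version, iIOSS.

The third description is the one that makes detectability dual to stabilizability. Nonlinear forms of it serve as hypotheses in the parametrization of stabilizing controllers [16, 18], and injections are used to establish detectability in supervisory control [12]. It is easy to see that a robustly stabilizing injection implies detectability. The converse would be the dual of the theorem with which ISS theory began, that a smoothly stabilizable control-affine system can be made ISS by feedback [22]. To our knowledge this converse has not been settled. Later work has concentrated on incremental detectability and observers (e.g. [2, 3, 21]), and on infinite-dimensional systems (e.g. [9]).

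We prove the converse for every forward complete system, provided that the injection may have one state of its own. We then ask when this state can be omitted. For an output $y=(x_1,\dots,x_p)$ with $1\le p<n$, the results are as follows.

| Can every iIOSS system be made | $p=1$ | $p\ge2$ |
|---|---|---|
| iISS in input and noise, with one auxiliary state? | yes | yes |
| globally asymptotically stable, by static injection? | no | yes |
| iISS in input and noise, by static injection? | no | no |

This differs from the situation for feedback. With two independent outputs there is no local obstruction like Brockett's [7]. With one output there is an obstruction, and time variation, which overcomes Brockett's obstruction [10], does not remove it. Like iIOSS itself, these results concern detection of the zero state. They do not produce observers for arbitrary trajectories.

The proofs turn on whether a Lyapunov function for detectability can be freed of critical points. Extending a function without critical points is a classical problem [5, 6]. Our codimension-two argument uses Moser's path method [17] and is related to the compression theorem of Rourke and Sanderson [20]. One counterexample uses the wild arc of Fox and Artin [11], which Pixton [19] used to force extra critical points on Lyapunov functions of diffeomorphisms.

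### 1.1 Basic Definitions and Notation

The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Inputs are measurable and locally essentially bounded. Smooth means $C^\infty$, and $M:=\mathbb R^n\setminus\{0\}$.

A forward complete system (1) is *iIOSS* if there are $\alpha\in\mathcal K_\infty$, $\beta\in\mathcal{KL}$ and $\gamma_1,\gamma_2\in\mathcal K$ such that all solutions satisfy

$$\alpha(|x(t)|)\le\beta(|x(0)|,t)+\int_0^t\gamma_1(|y(s)|)+\gamma_2(|u(s)|)\,ds. \tag{2}$$

It is *IOSS* if they satisfy

$$|x(t)|\le\beta(|x(0)|,t)+\gamma_1(\|y\|_{[0,t]})+\gamma_2(\|u\|_{[0,t]}), \tag{3}$$

where $\|\cdot\|$ is the essential supremum norm. IOSS implies iIOSS [13].

A system is *zero-detectable* if there is $\beta\in\mathcal{KL}$ such that $|x(t)|\le\beta(|x(0)|,t)$ whenever $u$ and $y$ vanish on $[0,t]$. Both (2) and (3) imply this.

**Definition 1.1** A *size function* on a Euclidean space is a continuous, proper, positive definite function which is smooth away from the origin. It is *regular* if it has no critical point away from the origin. □

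A *small perturbation* of a function on a manifold is one whose value and gradient are bounded by a suitably chosen positive continuous function. We use the standard fact that a small perturbation makes a smooth function, or its restriction to a given closed submanifold, a Morse function. The critical points then form a closed discrete set.

## 2 Stabilizability by Output Injection

**Definition 2.1** Let $k\ge0$, and write $\chi=(x,w)\in\mathbb R^n\times\mathbb R^k$ and $\hat f(\chi,u)=(f(x,u),0)$. An *injection of order $k$* is a continuous map $L:\mathbb R^{n+k}\times\mathbb R^p\to\mathbb R^{n+k}$, locally Lipschitz where $\chi\ne0$, such that

$$L((x,0),0)=0\qquad\forall x\in\mathbb R^n.$$

It is *static* if $k=0$. The *injected system*, with measurement noise $d$, is

$$\dot\chi=\hat f(\chi,u)+L(\chi,h(x)+d). \tag{4}$$

System (4) is *iISS* (respectively *ISS*) if all its solutions satisfy (2) (respectively (3)) with $\chi,d$ in place of $x,y$. The injection is *stabilizing* if all solutions with $u=0$ and $d=0$ satisfy $|\chi(t)|\le\beta(|\chi(0)|,t)$ for some $\beta\in\mathcal{KL}$. □

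**Remark 2.2** If $x(\cdot)$ solves (1), then $(x(\cdot),0)$ solves (4) with $d=-y$. Hence a forward complete system is iIOSS if (4) is iISS, and IOSS if (4) is ISS. Likewise, a system with a stabilizing injection is zero-detectable. □

**Remark 2.3** Smoothness at the origin cannot be expected. The system $\dot x_1=x_2^3$, $\dot x_2=x_2$, $y=x_1$ is zero-detectable, but its linearization keeps the eigenvalue $1$ under every $C^1$ injection. The injections constructed below are smooth where $\chi\neq0$, and satisfy $|L(\chi,e)|\le C|\chi|$ for small $\chi$. □

### 2.1 Regular Lyapunov Functions

We work with the inequality

$$\nabla V(x)\cdot f(x,u)\le-\kappa(|x|)+\sigma_1(|h(x)|)+\sigma_2(|u|)\qquad\text{for } |u|\le|x|, \tag{5}$$

where $\kappa$ is continuous and positive definite, and $\sigma_1,\sigma_2\in\mathcal K$. The next lemma combines known converse theorems with a standard smoothing argument (cf. [14]).

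**Lemma 2.4** If (1) is iIOSS, some size function satisfies (5) for all $x\in M$. If (1) is IOSS, one can take $\kappa\in\mathcal K_\infty$.

*Proof.* The IOSS statement is part of the main theorem of [14]. In the iIOSS case, Theorem 1 of [13] gives a continuous, proper, positive definite $V$ such that $\zeta\cdot f(x,u)\le\Theta(x,u)$ for every viscosity subgradient $\zeta$ of $V$ at $x$. Here $\Theta$ denotes the right side of (5).

The function $V_\varepsilon(x)=\min_{x'}\{V(x')+|x-x'|^2/2\varepsilon\}$ is locally Lipschitz. Where it is differentiable, its gradient is $(x-x')/\varepsilon$, which is a subgradient of $V$ at the minimizer $x'$. As $\varepsilon\to0$ we have $x'\to x$ and

$$|x-x'|^2/\varepsilon\le2(V(x)-V(x'))\to0,$$

uniformly on compact sets. Since $f$ is locally Lipschitz, $\nabla V_\varepsilon\cdot f\le\Theta+o(1)$ almost everywhere, uniformly for bounded $(x,u)$. By mollification we obtain, near any compact set, smooth functions which are arbitrarily close to $V$ and satisfy (5) with arbitrarily small error.

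Let $\{\psi_j\}$ be a locally finite partition of unity on $M$ with compact supports, and let $V_j$ be such an approximation near the support of $\psi_j$. The gradient of $\sum\psi_jV_j$ is $\sum\psi_j\nabla V_j+\sum(V_j-V)\nabla\psi_j$. For close enough approximations, $\sum\psi_jV_j$ therefore lies between $V/2$ and $2V$ and satisfies (5) with $\kappa/2$. ∎

An injection has no effect on the derivative of $V$ at a critical point. The following proposition shows that this is the only difficulty.

**Proposition 2.5** Let $W$ be a regular size function on $\mathbb R^{n+k}$, and put $V(x)=W(x,0)$.

1. If (5) holds on $M$, some injection of order $k$ makes (4) iISS.
2. If (5) holds on $M\cap h^{-1}(0)$, some injection of order $k$ makes (4), with $d=0$, iISS.

If $\kappa\in\mathcal K_\infty$, both statements hold with ISS in place of iISS.

*Proof.* Choose $\rho\in\mathcal K_\infty$, smooth on $(0,\infty)$, with $0<\rho'\le1$, with $\rho'=1$ for large arguments, and with $\rho'(c)\max_{W=c}|\nabla W|\le c$ for small $c$. Replacing $W$ by $\rho\circ W$ preserves the hypotheses, with a smaller $\kappa$ of the same class. So we may assume that $W$ is $C^1$ and $\nabla W(0)=0$.

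Take $\tilde\kappa\le\kappa/2$, of the same class as $\kappa$, with $\tilde\kappa(|\chi|)\le|\chi||\nabla W(\chi)|$ for $|\chi|\le1$. Define the continuous function

$$a(\chi)=\tilde\kappa(|\chi|)+\max_{|u|\le|\chi|}\big\{\nabla W(\chi)\cdot\hat f(\chi,u)-\sigma_2(|u|)\big\}.$$

Its positive part satisfies $a_+\le C|\chi||\nabla W|$ near the origin. Choose $\bar a$, smooth for $\chi\ne0$, with $a_+\le\bar a\le a_++|\chi||\nabla W|$.

Let $E$ be the set of pairs $(\chi,e)$ with $\chi\ne0$ and $a(\chi)\ge\sigma_1(|e-h(x)|)$. In case 2, require also that $e=h(x)$. The set $E$ is closed in $\{\chi\ne0\}$. It does not meet $\{w=0,\ e=0\}$, because (5) at $x$ gives $a(x,0)<\sigma_1(|h(x)|)$. Take a smooth $\psi(\chi,e)\in[0,1]$ on $\{\chi\neq0\}$ which equals $1$ on $E$ and vanishes on $\{w=0,\ e=0\}$. Set

$$L(\chi,e)=-\psi(\chi,e)\,\bar a(\chi)\frac{\nabla W(\chi)}{|\nabla W(\chi)|^2},\qquad L(0,e)=0.$$

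Near the origin $|L|\le(C+1)|\chi|$, so $L$ is an injection.

Let $\sigma_3\in\mathcal K$ be such that $\sigma_3(r)$ bounds $|\nabla W||\hat f|+\tilde\kappa(|\chi|)$ for $|\chi|,|u|\le r$. We claim that

$$\nabla W\cdot\big(\hat f+L(\chi,h(x)+d)\big)\le-\tilde\kappa(|\chi|)+\sigma_1(|d|)+(\sigma_2+\sigma_3)(|u|), \tag{6}$$

with $d=0$ in case 2. This is clear at $\chi=0$, and elsewhere $\nabla W\cdot L\le0$. If $|u|>|\chi|$, the definition of $\sigma_3$ gives (6). If $|u|\le|\chi|$, then $\nabla W\cdot\hat f\le a-\tilde\kappa+\sigma_2(|u|)$. In that case either $a<\sigma_1(|d|)$, or $(\chi,h(x)+d)\in E$ and $\nabla W\cdot L\le-a$. This proves (6).

The comparison arguments of [4, 23] now give iISS, and ISS when $\tilde\kappa\in\mathcal K_\infty$. They apply to $W(\chi(t))$ along each solution, so uniqueness of solutions is not needed. ∎

## 3 Characterization of Detectability

The main results are the following two theorems.

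**Theorem 1** *Suppose that (1) is forward complete. Then these properties are equivalent.*

1. *The system is iIOSS.*
2. *Some injection of order one makes (4) iISS.*

*The same equivalence holds with IOSS and ISS in place of iIOSS and iISS.*

**Theorem 2** *Suppose that $h^{-1}(0)$ lies in a linear subspace of codimension two, as it does when two state coordinates are measured. Then these properties are equivalent.*

1. *The system is zero-detectable.*
2. *Some static injection is stabilizing.*

*If the system is also forward complete and iIOSS (respectively IOSS), some static injection makes (4), with $d=0$, iISS (respectively ISS).*

Under an observability condition, the zero set of $h$ may have any topology.

**Proposition 3.1** Let $f$ and $h$ be smooth and $p\ge2$. Suppose that $Dh$ has rank $p$ on $Z=M\cap h^{-1}(0)$, and that no solution with $u=0$ stays in $Z$ during an interval of positive length. Then some static injection is stabilizing.

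**Remark 3.2** Suppose that $h$ is smooth near $0$ and $Dh(0)$ has rank at least two. Then the local versions of the two properties in Theorem 2 are equivalent. Indeed, take two components of $h$ as local coordinates, extend the system from a small closed ball to $\mathbb R^n$, and append the distance to the ball as a further output. Local zero-detectability makes the new system zero-detectable, so Theorem 2 applies. The appended output vanishes near the origin. □

**Remark 3.3** In Proposition 3.1, zero-detectability cannot replace the observability condition. Let $h:\mathbb R^3\to\mathbb R^2$ have $0$ as a regular value, with $h^{-1}(0)$ a line through the origin in which a trefoil knot is tied. Let $f$ be tangent to this curve and point along it toward the origin. This system is zero-detectable.

Given a stabilizing static injection, Kurzweil's converse theorem [15] would provide a smooth Lyapunov function. A level set of it is a sphere which meets each nonzero orbit once. The complement of the curve would then be the product of a twice-punctured sphere with $\mathbb R$. This is impossible, since the trefoil group is not $\mathbb Z$. □

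### 3.1 Injections of Order One

**Lemma 3.4** Every size function $V$ on $\mathbb R^\ell$, $\ell\ge1$, is the restriction to $\mathbb R^\ell\times\{0\}$ of a regular size function $G$ on $\mathbb R^{\ell+1}$.

*Proof.* Choose $a,b\in\mathcal K_\infty$, smooth with positive derivatives on $(0,\infty)$, such that $a(|x|)<V(x)<b(|x|)$ for $x\ne0$. Write

$$(x,w)=(r\omega\cos\theta,\ r\sin\theta),\qquad r>0,\quad|\omega|=1,\quad|\theta|\le\pi/2,$$

and put

$$q(r,\omega)=\frac{V(r\omega)-a(r)}{b(r)-a(r)}\in(0,1).$$

Let $\tau(\theta)$ be smooth, equal to $0$ for $\theta\le-1$ and to $1$ for $\theta\ge1$, with $\tau'>0$ in between and $\tau(0)=1/2$. Define $G(0)=0$ and

$$G=a(r)+\big(b(r)-a(r)\big)\frac{\tau q}{\tau q+(1-\tau)(1-q)}.$$

Then $a(r)\le G\le b(r)$, and $G=V$ at $\theta=0$. For $|\theta|\ge1$, $G$ equals $a(r)$ or $b(r)$. Thus $G$ is smooth at the poles, and $\partial G/\partial r>0$ for $|\theta|\ge1$. The fraction has positive derivative with respect to $\tau$, so $\partial G/\partial\theta>0$ for $|\theta|<1$. ∎

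*Proof.* (Theorem 1) Remark 2.2 gives $2\Rightarrow1$. Conversely, take $V$ from Lemma 2.4, extend it to a regular size function on $\mathbb R^{n+1}$ by Lemma 3.4, and apply part 1 of Proposition 2.5. ∎

### 3.2 Static Injections

Lemma 3.4 prescribes the values of a regular function on a hyperplane. For a static injection we must also prescribe normal derivatives, since $f$ need not be tangent to $h^{-1}(0)$. This is where codimension two is used.

**Lemma 3.5** Let $Z$ be a submanifold of $M$, closed in $M$, of codimension at least two. Let $G$ be a regular size function whose restriction to $Z$ has isolated critical points. Let $V$ be smooth near $Z$, with $V=G$ and $\nabla V\ne0$ on $Z$. Then some regular size function agrees with $V$ in a neighbourhood of $Z$.

*Proof.* At a critical point $c$ of $G|_Z$, the vectors $\nabla G(c)$ and $\nabla V(c)$ are nonzero and normal to $Z$. If they point in opposite directions, choose a normal vector $\nu_c$ linearly independent of $\nabla G(c)$. This is possible because the normal space has dimension at least two. Otherwise put $\nu_c=0$. The points $c$ form a closed discrete subset of $M$, so there is a smooth $q$ which vanishes on $Z$ and has $\nabla q(c)=\nu_c$ for every $c$. Put

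$$G_t=(1-t)G+tV+t(1-t)q,\qquad0\le t\le1.$$

All the functions $G_t$ agree on $Z$. Their gradients are nonzero at the points $c$ by construction. At other points of $Z$, the tangential component of the gradient is nonzero. Hence the vector fields

$$X_t=-\frac{\partial G_t}{\partial t}\,\frac{\nabla G_t}{|\nabla G_t|^2}$$

are defined in a common neighbourhood of $Z$, and they vanish on $Z$. Shrink the neighbourhood so that $|X_t(x)|\le|x|$ in it. Extend $X_t$ to $M$ by multiplying by a cutoff which equals $1$ near $Z$.

The flow $\Phi_t$ of the extended field exists on $M$ for $0\le t\le1$, fixes $Z$, and satisfies $e^{-1}|x|\le|\Phi_t(x)|\le e|x|$. Points close enough to $Z$ stay where the cutoff is $1$, and for them $\frac{d}{dt}G_t(\Phi_t(x))=0$. Thus $V\circ\Phi_1=G$ near $Z$. The function $G\circ\Phi_1^{-1}$, extended by $0$ at the origin, has the required properties. ∎

*Proof.* (Theorem 2) Remark 2.2 gives $2\Rightarrow1$.

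Suppose that the system is zero-detectable. This says that the origin is globally pre-asymptotically stable for $\dot x=f(x,0)$ constrained to the closed set $h^{-1}(0)$. The converse theorem of Cai, Teel and Goebel [8] then gives a smooth, proper, positive definite $V$ on $\mathbb R^n$ with $\nabla V\cdot f(x,0)\le-V$ on $h^{-1}(0)$. So (5) holds on $M\cap h^{-1}(0)$ for the system with its input set to zero. For the last assertion of the theorem, take $V$ from Lemma 2.4 instead.

Let $S\supseteq h^{-1}(0)$ be a subspace of codimension two, let $Z=S\setminus\{0\}$, and let $H\supset S$ be a hyperplane. After a small perturbation, $V|_Z$ is a Morse function. Adding small functions which vanish on $Z$, supported near the critical points of $V|_Z$, we also obtain $\nabla V\ne0$ on $Z$. Because (5) involves only $|u|\le|x|$, it survives these changes with $\kappa/2$ in place of $\kappa$.

Lemma 3.4, applied to $V|_H$, gives a regular size function $G$ on $\mathbb R^n$ which equals $V$ on $Z$. Lemma 3.5 then gives a regular size function $W$ which equals $V$ near $Z$. Hence $W$ satisfies (5) on $M\cap h^{-1}(0)$, and part 2 of Proposition 2.5 completes the proof. ∎

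*Proof.* (Proposition 3.1) Write $f_0=f(\cdot,0)$. By perturbing $|x|^2$, obtain a regular size function $G_0$ for which $G_0|_Z$ is Morse.

We first show that, for every continuous $\varepsilon:Z\to(0,\infty)$, there is a smooth $\varphi$ on $M$ with

$$|\varphi|<\varepsilon\quad\text{and}\quad\nabla(G_0+\varphi)\cdot f_0<0\qquad\text{on }Z. \tag{7}$$

By hypothesis $f_0\ne0$ on $Z$. Cover $Z$ by a locally finite family of relatively compact flow boxes in $M$, with coordinates $(s,\eta)$, $|s|<1$, in which $f_0=\partial/\partial s$. In each box choose a compactly supported smooth product $b(s)c(\eta)\ge0$, so that the sum of these products exceeds $\nabla G_0\cdot f_0$ on $Z$. It suffices to find, in each box, a compactly supported smooth function of arbitrarily small supremum whose $s$-derivative equals $-bc$ on $Z$.

Fix $\delta>0$. For each $\eta_0$, the set of $s$ with $(s,\eta_0)\notin Z$ is open and dense. So there is a smooth $g$, compactly supported in this set, with $\int g=\int b$ and $\big|\int_{-1}^s(g-b)\big|\le\delta$ for all $s$. The set $\operatorname{supp}g\times\{\eta\}$ still misses $Z$ for $\eta$ near $\eta_0$. Take a finite partition of unity $\{\psi_j\}$ on $\operatorname{supp}c$, subordinate to such neighbourhoods, with corresponding functions $g_j$. Then

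$$c(\eta)\sum_j\psi_j(\eta)\int_{-1}^s(g_j-b)$$

has the required derivative on $Z$ and is bounded by $\delta\max|c|$. This proves (7).

Next choose a tubular neighbourhood $O$ of $Z$, with projection $\pi$, on which $(\pi,h)$ is a diffeomorphism onto an open subset of $Z\times\mathbb R^p$. Let $X=\partial/\partial h_1$ in these coordinates. By Lemma 3.5, after shrinking $O$, there is a regular size function $G_1$ equal to $G_0\circ\pi+h_1$ on $O$. Fix a cutoff $\psi$, equal to $1$ near $Z$ and supported in $O$, on whose support $\pi$ is proper.

If $\varepsilon$ is small enough and $|\varphi|<\varepsilon$ on $Z$, the function

$$G_2=G_1+\psi\cdot(\varphi\circ\pi)$$

satisfies $|G_2-G_1|\le G_1/2$, and $XG_2=1+(X\psi)(\varphi\circ\pi)>0$ on $O$. It is therefore a regular size function, equal to $G_0+\varphi$ on $Z$.

Choose $\varphi$ as in (7), perturbed so that $(G_0+\varphi)|_Z$ is Morse. Lemma 3.5, applied to $G_2$ and $G_0+\varphi$, gives a regular size function $W$ with $\nabla W\cdot f_0<0$ on $Z$. Since $Z$ is closed in $M$, this derivative is at most $-\kappa(|x|)$ on $Z$ for some continuous positive definite $\kappa$. Now apply part 2 of Proposition 2.5 to $f_0$. ∎

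## 4 Obstructions

Neither the second output in Theorem 2 nor the auxiliary state in Theorem 1 can be omitted.

In the next theorem we also admit time-varying static injections $L(t,x,y)$. These are continuous, satisfy $L(t,x,0)=0$, and are locally Lipschitz in $(x,y)$ for $x\ne0$, locally uniformly in $t$. The stability estimate is required to hold from every initial time, with the same $\beta$.

**Theorem 3** *For every $n\ge2$ there is a forward complete polynomial system without inputs, with $y=x_1$, which is IOSS but has no stabilizing static injection, time-varying or not.*

**Theorem 4** *Let $y=(x_1,\dots,x_p)$.*

1. *For every $n\ge3$ and $1\le p<n$ there is a smooth, forward complete iIOSS system for which no static injection makes (4) iISS.*
2. *For $n=3$ and $p=2$ there is a smooth, forward complete IOSS system without inputs for which no static injection makes (4) iISS or ISS.*

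### 4.1 One Output

**Lemma 4.1** Let $P$ and $Q$ be smooth, with $P(0)=Q(0)=0$ and with $P'(r)Q(r)>0$ at every nonzero root $r$ of $P$. Suppose that $0<a<b$ are roots and that $P<0$ on $(a,b)$. Consider the system

$$\dot y=P(z),\qquad\dot z=Q(z),\qquad\dot v=-v, \tag{8}$$

with state $x=(y,z,v)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ and output $y$. No static injection, time-varying or not, yields a $\mathcal{KL}$ estimate for all initial states of norm at most $b$.

*Proof.* Suppose that one does. A solution which reaches the origin stays there. So solutions are unique forward in time, and depend continuously on their initial states. Away from the origin, the injected system satisfies

$$\dot y=P(z)+c(t)y, \tag{9}$$

with $c$ locally bounded along each solution.

Suppose that a solution has $y=0$ and $z=r$ at some instant, where $r$ is a nonzero root. Then $\dot z=Q(r)$ at that instant, so $P(z(t))$ changes sign from negative to positive. Variation of constants in (9) shows that $y>0$ just before and just after. In particular, such a point cannot be reached from $\{y<0\}$.

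A point $(0,0,v)$ with $v\ne0$ cannot be reached from $\{y<0\}$ either. This follows from backward uniqueness, because $(0,0,ve^{-t})$ is a solution. Hence a solution which arrives at $\{y=0\}$ from below, at a point other than the origin, has $P(z)>0$ there and crosses transversally.

For $s\in(a,b)$, the solution starting from $(0,s,0)$ at time $0$ enters $\{y<0\}$. Let $J$ be the component of $\{P>0\}$ with left endpoint $b$. Let $A$ be the set of $s\in(a,b)$ for which this solution has a first return to $\{y=0\}$, with $z\in J$. By transversality, $A$ is open.

To see that $A$ is closed in $(a,b)$, let $s_j\in A$ converge to $s\in(a,b)$. The return points have norm at least $b$, so the $\mathcal{KL}$ estimate bounds the return times. Along a subsequence they converge to some $T$. The solution from $(0,s,0)$ then has $y\le0$ on $[0,T]$, with $y(T)=0$ and $z(T)\in\bar J$. In particular $T>0$, and the solution avoids the origin on $[0,T]$. Its first return is transversal, so it must occur at $T$. Thus $P(z(T))>0$ and $s\in A$.

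Finally, the solutions from $(0,a,0)$ and $(0,b,0)$ have $y>0$ for small $t>0$. So for $s$ near either endpoint, the first return occurs near that endpoint, at a point where $P>0$. Hence $A$ contains all $s$ near $b$ and no $s$ near $a$. This contradicts the connectedness of $(a,b)$. ∎

*Proof.* (Theorem 3) Take (8) with

$$P(z)=z(z-1)(z-2),\qquad Q(z)=z(2z-3)(3-z).$$

Here $P'(1)Q(1)=2$ and $P'(2)Q(2)=4$, so Lemma 4.1 applies with $a=1$ and $b=2$. The system is forward complete because $z$ stays bounded.

It remains to prove IOSS. Choose a smooth positive definite $V_0(z)$, equal to $z^2$ outside $(3/2,5/2)$, with $V_0'(2)<0$. Then $V_0'Q<0$ at $z=2$ and at every nonzero $z\notin[3/2,3]$. The only root of $P$ in $[3/2,3]$ is $2$.

Let $\eta\ge0$ be smooth, supported in $(1,4)$ and equal to $1$ on $[3/2,3]$. Put $\lambda=-c\eta P$. For large $c$ we have $V_0'Q+\lambda P<0$ for all $z\ne0$. This expression equals $2zQ$ near zero and near infinity, so it is at most $-c_1(z^2+z^4)$ for some $c_1>0$.

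For large $c_2$, the function $V=V_0(z)+\lambda(z)y+c_2y^2+|v|^2$ is proper and positive definite. By Young's inequality,

$$\begin{aligned}\dot V&=V_0'Q+\lambda P+y(\lambda'Q+2c_2P)-2|v|^2\\&\le-c_1(z^2+z^4)+c_3|y|(|z|+|z|^3)-2|v|^2\\&\le-c_4|x|^2+c_5(y^2+y^4),\end{aligned}$$

with positive constants $c_3,c_4,c_5$. So $V$ is an IOSS Lyapunov function, and the system is IOSS [14]. ∎

**Remark 4.2** For smooth systems the obstruction can be local. Take $P(z)=e^{-1/z^2}\sin(1/z)$ and $Q=P'$. Then (8) is zero-detectable, and Lemma 4.1 applies with arbitrarily small $b$. So rank one does not suffice in Remark 3.2. □

### 4.2 Measurement Noise

**Lemma 4.3** If a static injection makes (4) iISS or ISS, there are a regular size function $W$ and a constant $C$ such that

$$\nabla W(x)\cdot f(x,u)\le C\qquad\text{whenever }|x|\ge1,\ |u|\le1,\ |h(x)|\le1. \tag{10}$$

*Proof.* Let $F(x,u,d)$ be the right side of (4), with $u$ and $d$ replaced by their projections onto the closed unit balls. The system $\dot x=F$ satisfies the same estimate as (4). Choose a Lipschitz, nondecreasing, positive definite $\vartheta$, equal to $1$ on $[1,\infty)$, which decays so fast at $0$ that $\vartheta(|x|)F$ is locally Lipschitz.

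The system $\dot x=\vartheta(|x|)F$ is again iISS or ISS. Indeed, its nonzero solutions are slowed-down solutions of $\dot x=F$, and slowing down does not decrease the input terms in (2) or (3). So these solutions satisfy the estimate with $\beta(|x(0)|,s(t))$ as first term, where $s(t)=\int_0^t\vartheta(|x|)$. Given $\delta>0$, either $s(t)\ge t\vartheta(\delta)$, or the solution has entered the ball of radius $\delta$ by time $t$. In the second case the estimate holds with first term $\beta(\delta,0)$. Thus the first term can be taken to be at most $\beta(|x(0)|,0)$, and to tend to zero uniformly for bounded initial states. It is therefore dominated by a $\mathcal{KL}$ function.

The converse theorems for iISS [4] and ISS [23] give a smooth, proper, positive definite $W$ with

$$\vartheta(|x|)\,\nabla W\cdot F\le-\kappa(|x|)+\sigma(|u|+|d|),$$

where $\kappa$ is positive definite and $\sigma\in\mathcal K$. Taking $u=0$ and $d=0$ shows that $W$ is regular. Taking $d=-h(x)$ gives (10) with $C=\sigma(2)$. ∎

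*Proof.* (Theorem 4, part 1) Take the line parallel to the $x_n$-axis through $(3/4,0,\dots,0)$, and mark the points on it with $x_n=3j/20$, $j\ge1$. Around the $j$th point place a round sphere $S_j$ of radius $1/10$. For odd $j$, let it be a circle parallel to the $(x_1,x_n)$-plane. For even $j$, let it be an $(n-2)$-sphere in $\{x_1=3/4\}$. These spheres are disjoint, lie in $\{1/2<|y|<1\}$, and tend to infinity. Consecutive ones have linking number $\pm1$.

Modify $|x|^2$ in small disjoint neighbourhoods of the $S_j$, inside $\{1/2<|y|<1\}$, to obtain a smooth size function $V$ which is constant near each $S_j$. Let $g\ge0$ be smooth, supported where $V$ is locally constant, with $g\ge2^j$ on $S_j$. Let $\eta(y)\in[0,1]$ be smooth, equal to $1$ for $|y|\le1/4$ and to $0$ for $|y|\ge1/2$. Consider

$$\dot x=-\eta(y)x+g(x)u,\qquad u\in\mathbb R^n.$$

Along solutions,

$$\dot V=-2\eta(y)|x|^2\le-\min\{|x|^2,1\}+4|y|.$$

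So the system is forward complete, and it is iIOSS by [13].

Suppose that $W$ is as in Lemma 4.3. For large $j$, (10) gives $|\nabla W|\le C2^{-j}$ on $S_j$. The oscillations of $W$ on the spheres are therefore summable. Since $W$ is proper, there must be $j$ and $c$ with

$$\max_{S_j}W<c<\min_{S_{j+1}}W.$$

As $W$ is regular, the flow of $-\nabla W$ carries $S_j$, within $\{W<c\}$, into an arbitrarily small ball about the origin. Thus $S_j$ is null-homotopic in the complement of $S_{j+1}$. This contradicts their linking. ∎

For part 2 we use a classical result. The arc of Fox and Artin [11, Example 1.2] in $S^3$ is locally polyhedral except at one endpoint. Every sufficiently small sphere enclosing that endpoint meets the arc in at least three points [1]. Placing the endpoint at infinity and rounding corners gives the following statement.

**Lemma 4.4** ([1, 11]) There are a smooth proper embedding $\Gamma:[0,\infty)\to\mathbb R^3$, avoiding the origin, and a ball $B$, such that every smoothly embedded $2$-sphere enclosing $B$ meets $\Gamma$ in more than one point. □

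*Proof.* (Theorem 4, part 2) We first arrange that $|y|\le1$ on $\Gamma$. By Sard's theorem some ray from the origin misses $\Gamma$, and we rotate it to the negative $x_3$-axis. On each sphere $|x|=r$, apply the gradient flow of the height $x_3$ for a time $\tau(r)$. Here $\tau$ is smooth, vanishes near $0$, and is large enough to move $\Gamma$ into $\{|y|\le1\}$. This is a diffeomorphism of $\mathbb R^3$, so the property in Lemma 4.4 persists.

Choose a smooth size function $V$, equal to $|x|^2$ near the origin, with $V(\Gamma(s))=1+s$. It has no critical points near $\Gamma$. After a perturbation away from $\Gamma$ and the origin, it is a Morse function.

We next move its nonzero critical points into the open cone $\mathcal C=\{|x_3|<|y|\}$. Join each nonzero critical point $c\notin\mathcal C$ to $\mathcal C$ by an arc in the shell $|c|/2<|x|<2|c|$. These arcs form a locally finite family. By general position in dimension three, they can be chosen to miss each other, $\Gamma$, and the other critical points. A diffeomorphism supported in thin disjoint neighbourhoods of the arcs moves the critical points into $\mathcal C$. Replace $V$ by its composition with the inverse of this diffeomorphism.

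There is a smooth vector field $f$ with $f(0)=0$ such that

$$f(\Gamma(s))=-2(1+s)^2\Gamma'(s),\qquad\nabla V\cdot f\le0\ \text{ on }\mathbb R^3,\qquad\nabla V\cdot f\le-V\ \text{ off }\mathcal C.$$

Indeed, these conditions are convex in $f$, so local choices can be glued by a partition of unity. Use $-x$ near the origin, an extension of the prescribed field near $\Gamma$, zero near the nonzero critical points, and $-V\nabla V/|\nabla V|^2$ elsewhere.

On $\mathcal C$ we have $|x|\le\sqrt2|y|$. Hence $\nabla V\cdot f\le-V+\sigma(|y|)$ everywhere, for some $\sigma\in\mathcal K$. The system $\dot x=f(x)$ is therefore forward complete and IOSS.

Suppose that $W$ is as in Lemma 4.3, and put $\phi(s)=W(\Gamma(s))$. By (10),

$$\phi'(s)\ge-\frac{C}{2(1+s)^2}$$

for large $s$. The negative part of $\phi'$ is thus integrable, so the image under $\phi$ of $\{\phi'\le0\}$ has finite measure. Hence there are arbitrarily large $c$ such that $\phi'>0$ at every solution of $\phi(s)=c$. For such $c$ there is at most one solution.

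Since $W$ is regular, its gradient lines identify $\mathbb R^3\setminus\{0\}$ with $\{W=c\}\times\mathbb R$. So $\{W=c\}$ is a closed, connected, simply connected surface, that is, a sphere. For large $c$ it encloses $B$, and it meets $\Gamma$ at most once. This contradicts Lemma 4.4. ∎
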